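# Coordination of Multiple Robots along Short Given Paths: Tight Bounds on the Grid under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether robots that may only advance along given paths can all reach their targets without colliding. Abrahamsen, Geft, Halperin and Ugav proved two grid variants NP-complete. In one, the paths are straight and one-way, and at most two of them meet at a vertex. In the other, no target blocks another robot, each path turns at most once, and at most four paths meet at a vertex.

We determine the complexity of both variants under the Exponential Time Hypothesis (ETH). It is $2^{\Theta(\sqrt L\log L)}$, where $L$ is the total length of the paths. The logarithmic factor is necessary even when every robot makes at most five moves.

For the straight variant we classify every bound on the path length. Length 2 is solvable in polynomial time, and length 3 is NP-complete. Under ETH, length 3 has complexity $2^{\Theta(\sqrt L)}$, while every bound from 4 on gives $2^{\Theta(\sqrt L\log L)}$. For a larger constant length, the latter bound holds even if all robots move only right or up.

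## 1 Introduction

We study Multi-Robot Motion Planning with Given Paths (MRMP-GP). Every robot has a prescribed route in a graph, and only the order of the moves remains to be chosen. A controller for guided vehicles faces this problem whenever it checks whether the current traffic can be cleared without deadlock [14].

Abrahamsen, Geft, Halperin and Ugav [1] analyzed the problem in terms of *vertex multiplicity* (VM), the largest number of paths through one vertex. They gave a linear-time algorithm for VM 2 when no target lies on another robot's path. On the 2D grid they proved NP-completeness for straight paths with VM 2 and blocking targets, and for one-turn paths with VM 4 and non-blocking targets. Multiplicity has since been used as a parameter for token routing on trees [4].

Related restrictions have been studied for Multi-Agent Path Finding, where the paths are not given. Feasibility is NP-hard on directed acyclic graphs [13]. On grids, time-optimal planning is hard for a fixed makespan [5] and for three directions of motion [6]. Geft and Halperin [7] remark that distance-optimal planning on grid graphs stays hard with two directions.

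The grid constructions of [1] leave two questions open.

1. They use robots that cross the whole workspace. Does the problem become easy when all trips are short?
2. They turn a formula of size $N$ into paths of total length $L=O(N^2)$, which under ETH excludes time $2^{o(\sqrt L)}$. Many planar problems have an algorithm that matches such a bound. Does MRMP-GP?

**Contribution.** We answer both questions; see Table 1. Our main result is that, under ETH, neither grid variant can be solved in time $2^{o(\sqrt L\log L)}$, even for paths of constant length. A sweep algorithm matches this bound for every fixed VM, so the exponent cannot be raised further.

For straight paths with VM 2 we find two thresholds. NP-hardness starts at length 3, and the logarithmic factor starts at length 4. Up to length 3, the precedence relations among moves can be drawn in the plane without crossings. At length 4, two independent precedence relations can cross.

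**Table 1.** Comparison to previous results, in the notation of Section 2. Every row with an excluded time is NP-complete. The excluded time in the first row follows from the reductions of [1] but is not stated there.

| Variant | Paper | Max. path length | Time excluded under ETH | Algorithm |
|---|---|---|---|---|
| UNI(2,0), NBT(4,1) | [1] | unbounded | $2^{o(\sqrt L)}$ | |
| UNI(2,0) | here | 2 | | polynomial |
| UNI(2,0) | here | 3 | $2^{o(\sqrt L)}$ | $2^{O(\sqrt L)}$ |
| UNI(2,0) | here | 4 or more | $2^{o(\sqrt L\log L)}$ | $2^{O(\sqrt L\log L)}$ |
| NBT(4,1) | here | 5 or more | $2^{o(\sqrt L\log L)}$ | $2^{O(\sqrt L\log L)}$ |
| UNI(2,0), right and up only | here | a large constant | $2^{o(\sqrt L\log L)}$ | $2^{O(\sqrt L\log L)}$ |

The lower bound stores logarithmically many bits in the time at which one robot moves. Storing information in an ordering is a known source of slightly superexponential lower bounds [9, 11]. The closest work is by Bonamy et al. [3]. They show that Directed Feedback Vertex Set has complexity $2^{\Theta(t\log t)}$ in the treewidth $t$ under ETH, but only $2^{O(t)}$ on planar digraphs. We use their counting theorem for length 3. A lower bound in terms of width is not enough for our purpose, however. The entire construction, including every gadget that decodes a time into bits, must fit in a grid of side $O(N/\log N)$. This is the main step of our proof (Lemma 4.4).

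## 2 Problem Definition and Assumptions

We use the model and terminology of [1].

**MRMP-GP.** Each robot $r$ has a simple path $\pi(r)$ from its source $s(r)$ to its target $t(r)$. The workspace is always the 2D grid. Sources are pairwise distinct, and so are targets. A *move* takes one robot to the next vertex of its path, which must be empty. A *solution* is a sequence of moves that takes all robots from their sources to their targets. We assume that every path has an edge, since a stationary robot is either irrelevant or makes the instance unsolvable.

**Variants and parameters.** An instance is *unidirectional* (UNI) if no edge is used in both directions. It has *non-blocking targets* (NBT) if no target lies on another robot's path. The *length* of a path is its number of edges, and $L$ is the sum of all lengths. For $n$ robots with paths of bounded length, $L=\Theta(n)$.

**Shorthand notation.** MRMP-GP-UNI($x,y$) and MRMP-GP-NBT($x,y$) denote these variants with VM at most $x$ and at most $y$ turns per path. Exponential running times omit factors polynomial in the input size.

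**ETH.** We use the following consequence of ETH [8, 15]. Satisfiability of CNF formulas with $N$ clauses, at most three literals per clause and at most three occurrences per variable cannot be decided in time $2^{o(N)}$. We call such formulas *sparse*. Their satisfiability problem is NP-hard [15].

**Passing orders.** A *passing order* at a vertex $v$ is a linear order of the robots whose paths contain $v$. A robot with source $v$ must be first, and a robot with target $v$ must be last. Write $\mathrm{in}_r$ and $\mathrm{out}_r$ for the moves by which $r$ enters and leaves $v$. The order $r_1,r_2,\dots$ defines the *chain*

$$\mathrm{in}_{r_1}\to \mathrm{out}_{r_1}\to \mathrm{in}_{r_2}\to \mathrm{out}_{r_2}\to\cdots,$$

where the first or last entry is omitted if that move does not exist. The union of the chains at all vertices is the *move graph*. The following observation is standard in blocking job-shop scheduling [12].

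**Lemma 2.1.** *An instance is solvable if and only if some choice of passing orders gives an acyclic move graph.*

*Proof.* A solution determines passing orders and is a topological order of their move graph. Conversely, in a topological order each robot makes its moves in sequence, and it enters a vertex only after all earlier visitors have left. ∎

## 3 Algorithms

The algorithms in this section allow turns, blocking targets and edges used in both directions.

**Lemma 3.1.** *Instances with VM at most 2 and paths of length at most 2 can be decided in polynomial time.*

*Proof.* Consider the arc joining the two moves of a robot $r$ with middle vertex $v$. The first move has an incoming arc only if another robot precedes $r$ at $v$. The second has an outgoing arc only if another robot follows $r$ at $v$. With VM 2 these cannot both happen, so this arc is never on a cycle.

Let $H$ consist of all arcs between moves of different robots that occur under some choice of passing orders. Such an arc leads from a move leaving a vertex to the other robot's move entering it. Hence $H$ has in-degree and out-degree at most 1, and its cycles are disjoint.

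A vertex with two possible passing orders contributes two arcs to $H$, and choosing its order discards exactly one of them. All other arcs of $H$ are always present. Thus the instance is solvable exactly when the cycles of $H$ can be matched to distinct such vertices, each contributing an arc to its cycle. This is bipartite matching. ∎

**The sweep.** Suppose that the VM is at most a constant $\mu$, and let $k=\lceil\sqrt L\rceil$. Group the lines $y=j+\frac12$ by the residue of $j$ modulo $k$. Some group is crossed by at most $L/k$ moves. Its lines cut the bounding box of the instance into strips of at most $k$ rows. Order the grid points strip by strip from below, column by column from the left within a strip, and upward within a column. We process the vertices used by the paths in this order.

A move is *open* if exactly one of its endpoints has been processed. An open move either crosses a chosen line or uses one of at most $k+1$ edges of the current strip. So at most $L/k+\mu(k+1)=O(\sqrt L)$ moves are open at any time. Only open moves can occur in both a processed and an unprocessed chain.

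**Lemma 3.2.** *For every fixed VM, MRMP-GP on the grid can be decided in time $2^{O(\sqrt L\log L)}$.*

*Proof.* We store each linear order of the open moves that extends to a topological order of the processed chains, for some choice of passing orders. To process $v$, take each stored order and each passing order at $v$. Insert the new moves at $v$ in all possible ways, keep the orders that respect the chain at $v$, and delete the moves that are no longer open.

The update is correct because two linear orders that agree on their common elements have a common extension. By Lemma 2.1, the instance is solvable exactly when the final table is nonempty. Each table has $(O(\sqrt L))!$ entries. ∎

**Paths of length 3.** Now let the VM be at most 2 and all lengths at most 3. In every chain with four entries,

$$\mathrm{in}_r\to\mathrm{out}_r\to\mathrm{in}_{r'}\to\mathrm{out}_{r'},$$

replace the first arc by $\mathrm{in}_r\to\mathrm{in}_{r'}$. Ignoring directions, the result is a star centered at $\mathrm{in}_{r'}$. Shorter chains are stars already.

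**Lemma 3.3.** *The union of the stars is acyclic if and only if the move graph is acyclic.*

*Proof.* Each new arc shortcuts a directed path, so an acyclic move graph stays acyclic.

Conversely, suppose that a cycle of the move graph uses a replaced arc $\mathrm{in}_r\to\mathrm{out}_r$ at $v$. The move $\mathrm{in}_r$ is first in the chain at $v$, so the cycle enters it through its other chain. It is therefore not the first move of $r$, which is first in the chain at $s(r)$. Hence $\mathrm{out}_r$ is the third and last move of $r$. It is last in the chain at $t(r)$, so its only outgoing arc leads to $\mathrm{in}_{r'}$. The cycle can use the new arc in place of these two arcs. ∎

**Running time analysis.** We use the following result of Bonamy et al. [3, Theorem 13 in the arXiv version].

> Fix a finite set $T$ of points on the boundary of a closed disk. The digraphs that are drawn in the disk without crossings, and whose vertices include $T$, induce only $2^{O(|T|)}$ different reachability relations on $T$.

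Run the sweep with stars in place of chains. This time, store the reachability relations on the open moves that arise from acyclic choices. A stored relation and the next star determine both whether a cycle appears and what the next relation is.

To count the relations, surround each grid point by a unit square. Place each move on the common side of the squares of its endpoints, using distinct points for distinct moves. Each star can be drawn inside its own square without crossings. The squares up to the current point of the sweep form a staircase polygon, which is a topological disk with the open moves on its boundary. So only $2^{O(\sqrt L)}$ relations are stored. We have shown the following.

**Theorem 3.4.** *On the 2D grid, MRMP-GP with fixed VM can be decided in time $2^{O(\sqrt L\log L)}$. For VM at most 2, it can be decided in time $2^{O(\sqrt L)}$ if all paths have length at most 3, and in polynomial time if they have length at most 2.*

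## 4 Hardness Results

We now prove the matching lower bounds.

**Theorem 4.1.** *The following problems are NP-complete:*

- *(i) MRMP-GP-UNI(2,0) with paths of length at most 3;*
- *(ii) MRMP-GP-UNI(2,0) with paths of length at most 4;*
- *(iii) MRMP-GP-NBT(4,1) with paths of length at most 5;*
- *(iv) MRMP-GP-UNI(2,0) with all robots moving right or up, along paths of length at most a suitable absolute constant.*

*Under ETH, (i) has no $2^{o(\sqrt L)}$-time algorithm, and (ii)–(iv) have no $2^{o(\sqrt L\log L)}$-time algorithm.*

A solution has exactly $L$ moves, so all four problems are in NP. For hardness we introduce an intermediate problem on networks. We encode a formula by a network in two ways, first without crossings and then in a smaller grid with crossings. We then realize networks by robots, which gives (i) and (ii). Appendix A adapts the realization to (iii) and (iv).

**Networks.** A *network* is a loopless digraph together with disjoint pairs of arcs. Every node has in-degree at most 2, out-degree at most 2 and total degree at most 3. A *timing* assigns real numbers to the nodes. An arc is *forward* if its head gets a larger number than its tail.

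The network is *feasible* if some timing makes every unpaired arc, and at least one arc of each pair, forward. Equivalently, one can delete exactly one arc from each pair and leave an acyclic digraph. Networks are a special case of the alternative graphs of Mascis and Pacciarelli [12].

**Drawings.** A *drawing of side $w$* places the nodes at distinct points of the $w\times w$ grid. It routes the arcs along edge-disjoint trails whose interiors avoid the nodes. The two arcs of each pair touch at a designated point, their *switch*, where they run side by side in the same direction. That is, the cyclic order of the four edges at the switch is: first arc in, second arc in, second arc out, first arc out. Any other non-node point that is visited twice is a *crossing*, and both visits go straight through it.

We often redraw locally. After scaling by a large constant, the neighborhood of a point can be replaced by any picture from a fixed finite list, provided that its ends leave in the same cyclic order. The ends are reconnected through a surrounding annulus. Outside these pictures we can also keep the straight segments long, and disjoint segments far apart. The side grows only by a constant factor.

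### 4.1 Networks without crossings

**Lemma 4.2.** *Given a sparse formula with $N$ clauses, one can construct in polynomial time a network that is feasible exactly when the formula is satisfiable, together with a crossing-free drawing of side $O(N)$.*

*Proof.* We first pass to an equisatisfiable sparse formula whose incidence graph is drawn without crossings in a grid of side $O(N)$. This is a known step; see Grid Embedded SAT in [2]. One draws the incidence graph with crossings, replaces each crossing by Lichtenstein's constant-size crossover [10], and replaces variables with too many occurrences by cycles of implications [15].

Repeatedly remove variables that occur with only one sign, together with their clauses. After negating variables where needed, each variable has exactly one negative occurrence and one or two positive occurrences.

A variable with two positive occurrences gets the gadget in Figure 1.

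```
   +--->P---b--->Q<---+   R----+
   |    |        |    |   ^    |
   a    α        β    c   c'   d
   |    v        v    |   |    |
   +----P'<--f---Q'---+   R'<--+
```

**Figure 1.** The variable gadget. Its arcs are $a=P'P$, $\alpha=PP'$, $b=PQ$, $\beta=QQ'$, $f=Q'P'$, $c=Q'Q$, $c'=R'R$ and $d=RR'$. The pairs are $\{\alpha,\beta\}$ and $\{c,c'\}$. The arcs of each pair are bent toward each other until they touch.

The arc $a$ is the *terminal* of the negative occurrence, and $b,d$ are the terminals of the positive ones. The directed cycles of the gadget are $a\alpha$, $ab\beta f$, $c\beta$ and $c'd$. This gives two properties.

- Deleting $\{a,\beta,c'\}$ or $\{b,d,\alpha,c\}$ makes the gadget acyclic.
- An acyclic choice that keeps $a$ deletes all positive terminals. Indeed, it deletes $\alpha$ and keeps $\beta$. So it deletes $b$ and $c$, keeps $c'$, and deletes $d$.

A variable with one positive occurrence gets a clockwise cycle of two terminals $a,b$. It has the corresponding two properties.

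Each clause gets a counterclockwise cycle with one arc per literal and one unpaired arc. Pair each literal's arc with the terminal of that occurrence. Stretch the arc as a thin finger along the incidence edge until it touches the terminal. All terminals run clockwise along the outside of their gadgets, so the touching arcs have the same direction. Since $b$ and $d$ play the same role, either cyclic order of three incidence edges can be served. The drawing has no crossings and has side $O(N)$.

Given a satisfying assignment, delete the terminals of false literals and the clause arcs of true literals. Complete the choice by the first property. No cycle remains.

Conversely, given an acyclic choice, set a variable to false exactly when its arc $a$ is kept. Each clause cycle loses an arc, whose terminal is therefore kept. By the second property, the literal of a kept terminal is true. ∎

### 4.2 Smaller networks with crossings

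Call nodes and switches *sites*. They cut the arcs into *connections*. Every connection joins two different sites, and every site has at most two incoming and two outgoing connections.

**Lemma 4.3.** *Suppose that the sites of a network are partitioned into $q^2$ clusters of at most $m$ sites each, and that at most $e$ connections join different clusters. Then a drawing of side $O(qm+e)$ can be constructed in polynomial time.*

*Proof.* Call a site *exposed* if it has a connection to or from another cluster. There are at most $2e$ exposed sites.

Form $q$ horizontal and $q$ vertical bands, and assign each cluster its own intersection of two bands, its *block*. A horizontal band consists of $m$ common rows and one private row for each exposed site in its $q$ clusters. Vertical bands consist of columns in the same way. There are at most $qm+2e$ rows, and as many columns.

Place each exposed site at its private row and column. Within each block, give the other sites distinct common rows and distinct common columns. Route a connection from $u$ to $v$ along the row of $u$ and then along the column of $v$.

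Two sites share a row or column only if they are unexposed and lie in different blocks. All connections of such sites stay inside their own blocks. Hence no route passes through a third site, and two routes overlap only if they leave the same site or enter the same site.

Expand every row and column into a constant number of grid lines, and give overlapping routes different lines. Inside the constant-size box of each site, attach its connections in the required cyclic order, with crossings if necessary. All remaining intersections are crossings. ∎

A formula may have $\Omega(N)$ dependencies between clusters. We reduce their number by sending $\Theta(\log N)$ truth values as one real number. Decoding makes the clusters larger by a polynomial factor. Lemma 4.3 absorbs this cost, because the $q$ clusters of a band share their common lines.

**Lemma 4.4.** *Given a sparse formula $\varphi$ with $N$ clauses, one can construct in polynomial time a network that is feasible exactly when $\varphi$ is satisfiable, together with a drawing of side $O(N/\log N)$.*

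*Proof.* Assume that $N$ is large, and put

$$q=\lceil N^{1/5}\rceil,\qquad g=\lceil \tfrac1{10}\log_2N\rceil,\qquad D=2^g=O(N^{1/10}).$$

*Packets.* Distribute the clauses evenly among $q^2$ clusters. Each cluster gets its own copy of every variable in its clauses. A *link* is a pair of copies of the same variable. Since $\varphi$ is sparse, there are $O(N)$ links, and each cluster takes part in $O(N/q^2)$ of them.

For every two clusters, divide the links between them into *packets* of $g$ links, with at most one smaller packet. There are $O(N/g+q^4)$ packets in total.

*An ordering formula.* We construct a CNF formula $\Psi$ whose literals are strict inequalities between real unknowns. Each copy $X$ gets unknowns $X^0$ and $X^1$. Write $[X=1]$ for $X^0<X^1$, and $[X=0]$ for $X^1<X^0$. There are also unknowns $z_0,\dots,z_D$, and one unknown for each packet. The clauses of $\Psi$ are of three kinds, and each belongs to a cluster.

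1. Each clause of $\varphi$ is written in the copies of its cluster, with $[X=1]$ for $X$ and $[X=0]$ for $\neg X$.
2. The first cluster gets the unit clauses $z_j<z_{j+1}$ for $0\le j<D$.
3. Consider a packet with unknown $y$ and links numbered $1,\dots,k$. For each of its two clusters, let $X_1,\dots,X_k$ be the copies on that side. For every $0\le j<2^k$, with binary digits $j_1,\dots,j_k$, this cluster gets the two clauses

$$\bigvee_{i=1}^k[X_i=1-j_i]\ \vee\ (z_j<y),\qquad\quad \bigvee_{i=1}^k[X_i=1-j_i]\ \vee\ (y<z_{j+1}).$$

Suppose that $\varphi$ is satisfiable. Order each pair $X^0,X^1$ according to a satisfying assignment, and set $z_j=j$. If the truth values in a packet spell the number $j$, set its unknown to $j+\frac12$. This satisfies $\Psi$.

Conversely, take a solution of $\Psi$, and give a copy $X$ the value 1 exactly when $X^0<X^1$. If the copies on one side of a packet spell $j$, then clauses (3) force $z_j<y<z_{j+1}$. These intervals are disjoint by (2), so both sides spell the same number. Thus all copies of a variable agree, and by (1) their values satisfy $\varphi$.

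*The network.* For each unknown $x$, create a directed path of unpaired arcs with one node per occurrence of $x$ in $\Psi$. The occurrences as the larger side of an inequality come first, followed by those as the smaller side. Within each of these two parts, sort the nodes by cluster.

For each occurrence of an inequality $x<x'$, add an arc from its node on the path of $x$ to its node on the path of $x'$. For each clause with $k$ inequalities, add a separate directed cycle of $k+1$ arcs. Pair $k$ of these arcs with the arcs of the inequalities. The degree bounds hold.

Given a solution of $\Psi$, assign time $x+i\varepsilon$ to the $i$th node on the path of $x$. For small $\varepsilon>0$, all path arcs and all arcs of true inequalities are forward. On each clause cycle, make every arc forward except one that is paired with a true inequality. So the network is feasible.

Conversely, take a timing that shows feasibility. Let $x$ be the time of the last node in the first part of its path, or of the first node of the path if that part is empty. If the arc of an inequality $x<x'$ is forward, then

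$$x\le\text{time of its tail}<\text{time of its head}\le x'.$$

Every clause cycle has an arc that is not forward. That arc must be paired, and its partner must be forward. Hence $\Psi$ is satisfied.

*Size.* Every site comes from a clause of $\Psi$. Put it in the cluster of that clause. A cluster takes part in $O(N/q^2)$ packets, each of which contributes $O(gD)$ sites. Clauses (1) and (2) add $O(N/q^2+D)$ sites. So

$$m=O(gDN/q^2),\qquad qm=O(N^{9/10}\log N).$$

Only the paths of the unknowns can join different clusters. The paths of $X^0$ and $X^1$ never do. The path of a packet's unknown changes cluster at most three times, and that of $z_j$ fewer than $2q^2$ times. Therefore

$$e=O(N/g+q^4+Dq^2)=O(N/\log N).$$

Lemma 4.3 gives the drawing. ∎

### 4.3 Robots and path placements

**Lemma 4.5.** *Given a network with a drawing of side $w$, one can construct in polynomial time an instance of MRMP-GP-UNI(2,0), on a grid of side $O(w)$, that is solvable exactly when the network is feasible. Its paths have length at most 4, and at most 3 if the drawing has no crossings.*

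*Proof.* We replace nodes, switches and crossings by gadgets with *input ports* and *output ports*. The remaining pieces of the arcs are *wires*. Each wire leads from an output port to an input port.

*Wires.* A wire $u_0,u_1,\dots,u_k$ holds $k$ robots. The $i$th robot makes the single move from $u_i$ to $u_{i-1}$, against the direction of the wire. These robots must move in the order $1,\dots,k$. The port $u_0$ is the target of the first robot, so the wire can start only after the gadget robot has left $u_0$. The port $u_k$ is the source of the last robot, so the wire must finish before the gadget robot enters $u_k$. This use of blocking targets comes from the precedence gadget of [1].

*Node gadget.* One robot goes from $(0,0)$ to $(3,0)$. The input ports are $(1,0)$ and $(3,0)$, with wires arriving from above. The output ports are $(0,0)$ and $(2,0)$, with wires leaving downward. A node of in-degree at most 1 uses only the input $(1,0)$ and may use both outputs. A node of in-degree 2 uses both inputs and only the output $(2,0)$.

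*Switch gadget.* Robot $r_h$ goes from $(-1,0)$ to $(1,0)$, and robot $r_v$ from $(0,-1)$ to $(0,1)$. One arc has input $t(r_h)$ and output $s(r_v)$. The other has input $t(r_v)$ and output $s(r_h)$. The four wires extend outward along the axes.

*Crossing gadget.* A *relay* is a robot whose second vertex is an input port and whose second-to-last vertex is an output port of the same arc. A crossing has two relays, one from $(-2,0)$ to $(2,0)$ and one from $(0,-2)$ to $(0,2)$. The wire at $(1,0)$ occupies $(1,0),(1,1),(2,1),(3,1),\dots$. The other three wires occupy the rotations of this set by multiples of $90^\circ$. Apart from the ports, the four wires lie in different open quadrants.

Each gadget fits the cyclic order at the point it replaces, after exchanging two inputs, two outputs or the two arcs if necessary. So we can insert the gadgets by local redrawing. All paths are straight, no edge is used twice, and every vertex lies on at most two paths. Sources are distinct, and so are targets. Only relays have length 4.

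*From a solution to a timing.* Give a node the time of its robot's third move if its in-degree is 2, and of the first move otherwise. Every incoming wire finishes before this move, and every outgoing wire starts after it. Similarly, the wire entering a relay finishes before the wire leaving it starts. Hence every unpaired arc is forward.

At a switch, suppose that $r_h$ passes the center first. Then $r_h$ enters $t(r_h)$ before $r_v$ leaves $s(r_v)$. So the wire entering $t(r_h)$ finishes before the wire leaving $s(r_v)$ starts, and the arc with these two ports is forward. If $r_v$ passes first, the other arc is forward.

*From a timing to a solution.* In each pair, call one forward arc *kept* and the other arc *cut*. Unpaired arcs are kept. To *run* part of an arc means to move its wire robots and relays in order along the arc, each all the way to its target. By symmetry, we describe the schedule for switches whose kept arc has input $t(r_h)$.

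1. At each switch, move $r_h$ to the center. This frees the output port of the cut arc. Run the part of that arc after the switch.
2. Take the nodes in order of time. Move the node's robot to its target and then run its outgoing arcs. On a cut arc, stop at the switch. When a kept arc reaches a switch, move $r_h$ to its target and $r_v$ to the center, and continue.
3. At each switch, move $r_v$ to its target.

When a node's turn comes, each incoming arc is either cut or comes from an earlier node. In both cases its input port has been vacated. The outgoing wires have not started, so the node's robot has a clear path.

A relay likewise moves after its incoming wire and before its outgoing wire. No robot waits at a crossing, so the relay's path is clear. In Step 2, the kept arc has just vacated $t(r_h)$ when $r_h$ enters it. By Step 3, the cut arc has vacated $t(r_v)$. Thus all moves are legal, and every robot reaches its target. ∎

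*Proof of Theorem 4.1(i) and (ii).* An instance with bounded VM on a grid of side $O(w)$ has $L=O(w^2)$. Lemmas 4.2 and 4.5 therefore reduce sparse formulas with $N$ clauses to problem (i) with $\sqrt L=O(N)$. Lemmas 4.4 and 4.5 reduce them to problem (ii) with $L=O(N^2/\log^2N)$, so that $\sqrt L\log L=O(N)$. Both reductions take polynomial time. In either case, an algorithm with the excluded running time would decide sparse formulas in time $2^{o(N)}$. ∎

Part (iv) also gives a lower bound for planning without given paths.

**Corollary 4.6.** *Consider labeled robots on the obstacle-free $w\times w$ grid that choose their own paths but may move only right or up. Deciding whether all can reach their targets is NP-complete, and under ETH it has no $2^{o(w\log w)}$-time algorithm.*

*Proof.* Each robot makes fewer than $2w$ moves, so the problem is in NP. The instances for (iv), constructed in Appendix A.2, have side $O(N/\log N)$. In them, each target lies in the row or column of its source, so the given path is the only available path. ∎

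## 5 Conclusion

Under ETH, both grid variants of [1] have complexity $2^{\Theta(\sqrt L\log L)}$, and trips of at most five moves already attain it. Planarity limits the number of moves that cross a cut of the workspace. It does not prevent the relative order of those moves from carrying logarithmically many bits per move. For straight one-way paths with VM 2, this effect begins exactly at length 4, one step after NP-hardness.

We have not determined the smallest path lengths for which parts (iii) and (iv) of Theorem 4.1 hold. Our construction with non-blocking targets reaches VM 4 only at crossings, and we leave open whether the logarithmic factor is also necessary for that variant at VM 3.

## References

[1] M. Abrahamsen, T. Geft, D. Halperin, B. Ugav. Coordination of multiple robots along given paths with bounded junction complexity. AAMAS 2023. arXiv:2303.00745.

[2] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, T. C. van der Zanden. A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs. *SIAM J. Comput.* 49, 2020.

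[3] M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała, M. Wrochna. On Directed Feedback Vertex Set parameterized by treewidth. WG 2018. arXiv:1707.01470.

[4] N. Bousquet, R. El Sabeh, A. E. Mouawad, N. Nishimura. On the complexity of the single-move labeled token routing problem. arXiv:2610.09084, 2026.

[5] E. Eiben, R. Ganian, I. Kanj. The parameterized complexity of coordinated motion planning. SoCG 2023. arXiv:2312.07144.

[6] T. Geft. Fine-grained complexity analysis of multi-agent path finding on 2D grids. SoCS 2023. arXiv:2305.16303.

[7] T. Geft, D. Halperin. Refined hardness of distance-optimal multi-agent path finding. AAMAS 2022. arXiv:2203.07416.

[8] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[9] E. J. Kim, D. Gonçalves. On exact algorithms for the permutation CSP. *Theoret. Comput. Sci.* 511, 2013.

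[10] D. Lichtenstein. Planar formulae and their uses. *SIAM J. Comput.* 11, 1982.

[11] D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.* 47, 2018.

[12] A. Mascis, D. Pacciarelli. Job-shop scheduling with blocking and no-wait constraints. *European J. Oper. Res.* 143, 2002.

[13] B. Nebel. On the computational complexity of multi-agent pathfinding on directed graphs. ICAPS 2020. arXiv:1911.04871.

[14] S. A. Reveliotis, E. Roszkowska. On the complexity of maximally permissive deadlock avoidance in multi-vehicle traffic systems. *IEEE Trans. Automat. Control* 55, 2010.

[15] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.

## A Further proof details for Theorem 4.1

Both constructions below start from Lemma 4.4. They keep the side of the grid $O(N/\log N)$ and the VM bounded. The lower bounds then follow as for part (ii).

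### A.1 Hardness with non-blocking targets

Take the instance of Lemma 4.5. We extend every path that ends at a blocking target to a new target that lies on no other path. There are two cases. The first uses the reversal idea of [1].

*Reversed extensions.* Suppose that the target of a wire robot $r'$ is an output port $u$ in the interior of a gadget path $\pi(r)$. This happens at $(2,0)$ in a node gadget and at the output port of a relay. Extend $\pi(r')$ backward along $\pi(r)$ to one step beyond $s(r)$. The new path has one turn and length at most 5.

*One-step extensions.* Every other blocking target is the source of another robot. Extend the path by one step to an unused neighbor, which gives length at most 4 and at most one turn. These neighbors can be chosen distinct, as follows.

- At a node gadget, $(0,0)$ uses $(0,1)$, and $(3,0)$ uses $(4,0)$. The other wire vertices in column 0 use their left neighbors. Those in columns 1, 2 and 3 use their right neighbors.
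- At a switch, $(x,0)$ uses $(x,1)$ for $x\ge1$. The other three wires use the rotations of this rule.
- At a crossing, $(x,1)$ uses $(x,2)$ for $x\ge1$, again with rotations.
- Away from the gadgets, segments are long and far apart. Two wire vertices have a common unused neighbor only if they flank a bend, and each of them then has a second unused neighbor.

These choices avoid the ends of the reversed extensions, which are $(-1,0)$ at a node and $(-3,0),(0,-3)$ at a crossing. The center of a crossing now lies on four paths, and every other vertex on at most three. So we have an instance of MRMP-GP-NBT(4,1) with paths of length at most 5.

Consider a solution. At a source, the robot that starts there still passes first. At an interior output port $u$, the gadget robot $r$ still passes before the wire robot $r'$. Otherwise they would face each other on the part of $\pi(r)$ between $s(r)$ and $u$, and neither could get past the other. The centers of the switches are unchanged. Thus all precedences used in Lemma 4.5 hold for the original moves, and the network is feasible.

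Conversely, if the network is feasible, use the schedule of Lemma 4.5. Let every robot traverse its extension immediately after its last original move. This only frees vertices, so the original moves stay legal. One-step extensions are always free.

When a reversed extension is traversed, $r$ has already passed along it, so all robots that started there have left. Any other robot that visits these vertices does so without stopping. The extension is therefore clear. This proves (iii). ∎

### A.2 Hardness with two directions

Insert the node and switch gadgets in the orientation given in Lemma 4.5. Their robots move right or up. The wires attached to them head left or down, so the robots of these wire segments also move right or up. Do not insert crossing gadgets. Instead, redraw each crossing so that one arc passes it heading right and the other heading up.

Now make two changes, at successively smaller constant scales.

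1. Interrupt long segments by small rectangular detours, away from gadgets and crossings, so that every segment has bounded length.
2. Replace each bend between a rightward and an upward segment by a small loop. For a right-to-up bend at a point $u$, continue right past $u$, and then go down, left, and up through $u$. For an up-to-right bend, continue up past $u$, and then go left, down, and right through $u$.

After these changes, every rightward segment is preceded and followed by downward segments. Every upward segment is preceded and followed by leftward segments. Every crossing is between a rightward and an upward segment.

Replace each rightward or upward segment by a relay that starts one step before the segment and ends one step after it. The ends of the segment are its ports. What remains of the arcs are wires that head only left and down. Hence all robots move right or up, along straight paths of bounded length, and the VM is 2.

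The correctness proof of Lemma 4.5 uses only two facts about a relay. Its input port precedes its output port, and apart from the ports it meets other paths only where it crosses other relays. Both facts hold here, so the instance is solvable exactly when the network is feasible. This proves (iv). ∎
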